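# Max-Min Fair Core-Selecting Combinatorial Auctions with Polynomial Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Core-selecting combinatorial auctions (CAs) charge prices that no coalition can block. The minimum-revenue-core (MRC) rule chooses among these prices by total bidder utility, and the bidder-leximin-optimal (BLO) rule by leximin fairness. We show that both are exponentially sensitive when bidders may bid on several bundles. With $n$ bidders, a winner who changes one losing bid by $\delta$ can change her own payment by $2^{\Omega(n)}\delta$.

We then construct a deterministic, anonymous core-selecting rule whose sensitivity is polynomial in $n$, for arbitrary bids on any number of items. With respect to the submitted bids, it is exactly bidder-optimal and gives the poorest winner as much as BLO does. It also keeps the share of her best core utility that BLO guarantees to every winner. Any bidder-optimal max-min rule has sensitivity at least $n-2$. A variant attains a $1-\varepsilon$ fraction of the MRC utility with sensitivity $n^{O(1)}/\varepsilon$.

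The main tool is a selection theorem: one can assign to every continuous convex function on the unit ball an exact subgradient at an interior point, with a Lipschitz constant polynomial in the dimension. The degree of our polynomial is large.

## 1 Introduction

Combinatorial auctions sell spectrum licences, procurement contracts and advertising space to bidders who value bundles. The allocation is normally the one that maximizes the sum of the bids, so the design question is what the winners should pay. Vickrey–Clarke–Groves (VCG) payments make truthful bidding optimal, but they can be so low that the seller prefers to deal with the losers. Core-selecting rules exclude such side deals [Day and Raghavan, 2007; Day and Milgrom, 2008].

The core usually contains many bidder-optimal outcomes. The MRC rule takes one with the largest total bidder utility. Cheng et al. [2023] observed that it often leaves winners with nothing, and proposed the BLO rule. BLO is bidder-optimal and maximizes the smallest utility of a winner. It gives each of the $|W|$ winners at least a $1/|W|$ fraction of her best core utility.

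Core-selecting rules cannot be truthful in general [Goeree and Lien, 2016]. Erdil and Klemperer [2010] therefore argued that a rule should at least give small rewards to small deviations. BLO and MRC both fail this test. In Example 1, a change of 40 cents in a losing bid moves the same bidder's MRC payment by more than 100 million dollars.

The usual remedy is to average many core outcomes. However, the bidder-optimal outcomes do not form a convex set, so an average can overcharge the winners. Correcting the overcharge by water-filling or linear programming brings the exponential sensitivity back. We ask whether fairness, exact bidder-optimality and polynomial sensitivity can hold together, and we show that they can. Our contributions are as follows, with all proofs in the appendix.

1. We prove exponential sensitivity for BLO, for every MRC rule, and for maximizers of smooth symmetric separable concave welfare. The instances have two bidders who bid on several bundles (Theorem 1).
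2. We construct a deterministic, anonymous, bidder-optimal and max-min fair rule of sensitivity $n^{O(1)}$ for arbitrary bids (Theorem 3). The best sensitivity of such a rule is $n^{\Theta(1)}$ (Theorem 4). The same construction trades fairness against total utility.
3. We prove the underlying selection theorem for convex functions (Theorem 2). For bids in $[0,1]$, the rule can be approximated to inverse-polynomial accuracy in randomized polynomial time with a winner determination oracle (Theorem 5).

As in Cheng et al. [2023], fairness and the core refer to the submitted bids. We make no claim about equilibria.

## 2 Related Work

The MRC rule is due to Day and Raghavan [2007], and its quadratic refinements to Day and Cramton [2012]. Water-filling over the core appears in Hoy et al. [2013] and Niazadeh et al. [2022]. Cheng et al. [2023] analyzed its leximin outcome and computed it exactly. Maniyar [2026] studies egalitarian core outcomes that include the seller.

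Erdil and Klemperer [2010] introduced marginal incentives as a criterion for core selection. For single-minded bidders, Abhishek and Hajek [2012] showed that under every core-selecting rule some price can rise at rate $1-1/|W|$ in the winner's bid. They bounded this rate by one for the quadratic rule on star networks. Bosshard and Seuken [2021] computed sensitivities in the three-bidder local-local-global domain. We know of no earlier deterministic bidder-optimal rule with a subexponential sensitivity bound for general bids.

Max-min fair network rates are known to be exponentially sensitive [Afek et al., 1999]. Our lower bound uses the same kind of doubling chain, closed off so that it also applies to MRC.

The standard Lipschitz selection from a convex body is the Steiner point; see Przesławski and Yost [1989]. Its weighted versions [Dentcheva, 1998] average the maximizers of a random linear objective, and need not lie on the boundary. Kumabe and Yoshida [2024] give Lipschitz allocations in approximate cores of matching and spanning tree games. Our selection must lie exactly on the Pareto frontier.

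Our construction uses two known devices. One is smoothing by a log-concave Gibbs measure [Kalai and Vempala, 2006; Bubeck and Eldan, 2015]. The other is the volume argument of the centroid method; see Bertsimas and Vempala [2004]. What we add is a way to end the smoothing exactly, after polynomially many stages, without multiplying their Lipschitz constants.

## 3 Preliminaries

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of bidders for a finite set of items. Bidder $i$ submits a bid $b_i(S)\ge0$ for every bundle $S$. Unlisted bundles and the empty bundle have bid zero. An allocation gives the bidders disjoint bundles, and $w(C)$ is the largest total bid of an allocation to the bidders in $C\subseteq N$.

The auction selects an optimal allocation $a^*$ with winner set $W$. We describe payments through utilities: bidder $i$ pays $b_i(a_i^*)-\pi_i$. We write $\pi(T)=\sum_{i\in T}\pi_i$, and $|x|$ for the Euclidean norm of a vector.

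### 3.1 Core-selecting Payment Rules

Put $f(T)=w(N)-w(N\setminus T)$. This function is nonnegative and monotone.

**Definition 1 (Core).** The core is
$$U=\{\pi\in\mathbb R^n_{\ge0}:\ \pi(T)\le f(T)\ \text{ for all }T\subseteq N\}.$$
A core outcome is *bidder-optimal* if no other core outcome is at least as large in every coordinate. It is *max-min fair* if it maximizes $\min_{i\in W}\pi_i$ over $U$.

The best core utility of bidder $i$ is her VCG utility $\pi_i^*=f(\{i\})$, which is zero for losers. A core-selecting rule maps each bid profile $b$ to a point $\pi(b)$ of its core. An MRC rule maximizes $\pi(N)$. The BLO rule maximizes the increasingly sorted utility vector lexicographically.

### 3.2 Sensitivity of the BLO and MRC Rules

**Definition 2 (Sensitivity).** Let $\|b-b'\|=\sum_i\max_S|b_i(S)-b_i'(S)|$. The sensitivity of a rule is the least $L$ such that
$$\max_i|\pi_i(b)-\pi_i(b')|\le L\,\|b-b'\|\qquad\text{for all }b,b'.$$

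Suppose that a bidder misreports each value by at most $\delta$. Her true utility is then within $\delta$ of her reported utility. She therefore gains at most $(L+1)\delta$, even if the allocation changes.

**Example 1.** Let $k\ge2$. The winners are $p_1,q_1,\dots,p_k,q_k$ and $t_1,\dots,t_4$. Each bids 1 on an item that carries her name. Let $\mathcal T$ consist of the following sets:

- $\{p_1\}$ and $\{q_1\}$;
- $\{p_j,q_j,p_{j+1}\}$ and $\{p_j,q_j,q_{j+1}\}$ for $1\le j<k$;
- $\{p_k,q_k,t_1,t_2,t_3\}$, $\{p_k,q_k,t_1,t_2,t_4\}$, $\{t_1,t_3,t_4\}$ and $\{t_2,t_3,t_4\}$.

Choose numbers $0<\kappa_T<|T|$. Winner $p_k$ also bids $2-\kappa_{\{p_1\}}$ on the bundle $\{p_k,p_1\}$. A single loser bids $|T|-\kappa_T$ on each other $T\in\mathcal T$. On the winners, the core is
$$0\le\pi_i\le1,\qquad \pi(T)\le\kappa_T\quad(T\in\mathcal T).\tag{1}$$

Suppose that all constraints indexed by $\mathcal T$ stay tight and $p_k$ lowers her losing bid by $\delta$. Then $p_1$ gains $\delta$, both $p_2$ and $q_2$ lose $\delta$, both $p_3$ and $q_3$ gain $2\delta$, and so on. The utility of $p_k$ herself moves by $2^{k-2}\delta$. Taking $k=30$, $\kappa_T=|T|/2$ and a unit of one billion dollars gives the figures in the introduction.

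**Theorem 1.** Let $n=2k+5$ with $k\ge2$. Under each of the following core-selecting rules, some winner can change one losing bid by some $\delta>0$, keep her bundle, and change her own payment by at least $2^{k-3}\delta$:

1. the BLO rule;
2. every rule whose total utility is always at least $1-\varepsilon_k$ times that of MRC, where $\varepsilon_k=2^{-k}/(48(k+2))$;
3. every rule that maximizes $\sum_{i\in W}\varphi(\pi_i)$, where $\varphi$ is concave and has a positive derivative on $(0,\infty)$.

Part 2 covers all MRC rules, including the quadratic ones. Part 3 covers Nash welfare.

## 4 Stable Max-Min Payment Rule

Our rule first gives each bidder a fair floor. It then distributes the rest of the surplus in a stable way.

The *floor* $\beta_i$ is the largest $\lambda\ge0$ such that
$$\lambda+\sum_{j\in T\setminus\{i\}}\min\{\pi_j^*,\lambda\}\le f(T)\qquad\text{for all }T\ni i.\tag{2}$$

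**Lemma 1.** The vector $\beta$ lies in the core. Every winner $i$ has $\beta_i\ge\pi_i^*/|W|$ and $\beta_i\ge\min_{j\in W}\pi_j^{BLO}$. If all values of $f$ change by at most $\delta$, each $\beta_i$ changes by at most $n\delta$.

Distributing the rest is the hard part, and it rests on the following theorem. Let $B$ be the closed Euclidean unit ball in $\mathbb R^n$.

**Theorem 2 (Selection of an exact subgradient).** There is an absolute constant $C$ with the following property. For every $n\ge2$, there is a map $X$ from the continuous convex functions on $B$ to $\mathbb R^n$ such that:

1. $X(\psi)$ is a subgradient of $\psi$ at some interior point of $B$;
2. $|X(\psi)-X(\psi')|\le n^C\max_B|\psi-\psi'|$ for all $\psi,\psi'$;
3. $X$ commutes with permutations of the coordinates.

The point in part 1 must be allowed to depend on $\psi$. At a fixed point, not even a continuous choice of subgradient exists.

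**Definition 3 (Stable rule).** Fix $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$. Given the bids, put
$$R=\{u\ge0:\ \alpha\beta+u\in U\},\qquad \psi(z)=\max_{u\in R}\ \Big(\mathbf 1+\frac\varepsilon2z\Big)\cdot u.$$
The $(\alpha,\varepsilon)$-stable rule selects
$$\pi=\alpha\beta+\frac2\varepsilon X(\psi).$$
The *stable max-min rule* is the case $\alpha=1$, $\varepsilon=1/2$.

### 4.1 Theoretical Analysis of the Stable Rule

The next theorem is our main result. Its bound does not depend on the number of items, the number of bids or the size of the bids.

**Theorem 3.** The $(\alpha,\varepsilon)$-stable rule is deterministic and anonymous, and has sensitivity at most $n^{O(1)}/\varepsilon$. On every bid profile it selects a bidder-optimal core outcome that satisfies
$$\pi_i\ge\frac{\alpha}{|W|}\,\pi_i^*\quad(i\in W),\qquad \min_{i\in W}\pi_i\ge\alpha\min_{i\in W}\pi_i^{BLO},$$
$$\pi(N)\ge(1-\alpha)(1-\varepsilon)\,\pi^{MRC}(N).$$

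With $\alpha=1$, the rule is exactly max-min fair. It also meets the individual guarantee that Cheng et al. [2023, Theorem 2] prove for BLO. Like every bidder-optimal rule, it charges VCG prices whenever they lie in the core.

With $\alpha=0$, the rule nearly attains the MRC utility. By part 2 of Theorem 1, the factor $1/\varepsilon$ cannot be replaced by $\varepsilon^{-c}$ for any constant $c<1$. Growth in $n$ is also unavoidable for fair rules.

**Theorem 4.** For $n\ge3$, every bidder-optimal and max-min fair core-selecting rule has sensitivity at least $n-2$.

Protecting the poorest winner thus costs polynomial sensitivity, while the full leximin order costs exponential sensitivity.

## 5 An Algorithm for Selecting an Exact Subgradient

This section constructs the map $X$. For $x\in\mathbb R^n$ and $z\in B$, define the *gap*
$$G(x,z)=\psi(z)-x\cdot z-\min_{z'\in B}\big(\psi(z')-x\cdot z'\big).$$
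The function $G(x,\cdot)$ is convex with minimum zero. We need an $x$ for which it vanishes at an interior point.

We use the parameters
$$J=C_0n^2,\quad \gamma=\frac1{4J},\quad \mu=\frac{c_0\gamma^2}{n^4},\quad \rho=\frac\gamma{20},\quad \Gamma=\frac{2n}{\mu\rho},\quad r=\frac1{J\Lambda}.$$
They are chosen in the following order.

- The small absolute constant $c_0<1$ is fixed in the proof of Lemma 2.
- The integer $C_0$ is then an absolute constant large enough that $1+10n\ln(2/\mu)\le J$ for all $n\ge2$.
- The polynomial $\Lambda=\Lambda(n)\ge\max\{5n,\Gamma/\mu^2\}$ is fixed in the proof of Lemma 3. It does not depend on $r$.

A *state* is a triple $(\bar x,\bar y,m)\in\mathbb R^n\times B\times[0,\infty)$. It is *certified* if some $z\in B$ satisfies $|z-\bar y|\le\gamma$ and $G(\bar x,z)\le\gamma^2m$.

> **Algorithm 1: Selection of an exact subgradient**
>
> 1. Start from the certified state $(0,\,0,\,G(0,0)/\gamma^2)$.
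> 2. While $m>0$, run one *stage*: a smoothing step followed by a landing step.
> 3. Return $X(\psi)=\bar x$.

### 5.1 Smoothing Step

Put $\tau=r^2m$. Find the pair $(x,y)$ such that
$$x+my=\bar x+m\bar y,\qquad y=\text{the mean of the density}\ \propto e^{-G(x,\cdot)/\tau}\ \text{on }B.\tag{3}$$
This pair exists and is unique, because (3) is the optimality condition of the strongly convex function
$$x\mapsto\tfrac12|x-\bar x-m\bar y|^2+m\tau\ln\int_Be^{(x\cdot z-\psi(z))/\tau}\,dz.\tag{4}$$

Repeated smoothing drives the gap to zero, but only in the limit, and each repetition adds to the sensitivity bound. The landing step limits the number of repetitions.

### 5.2 Landing Step

Put
$$H=\Gamma\tau,\qquad g=G(x,\cdot)/H,\qquad K=\{z\in B:g(z)\le1\},\qquad D=K+\mu B.$$
Let $c$ be the centroid of $D$. Let $A$ be the positive definite square root of the covariance matrix of the uniform distribution on $D$.

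We estimate the slope of $g$ along the directions in which $D$ is wide, and correct $x$ only along those directions. Let $\chi(t)=\min\{1,\max\{0,t\}\}$ act on symmetric matrices through their eigenvalues, and put
$$P=\chi(A/\mu-8I),\qquad Q=\chi(A/\mu-9I).$$
Note that $PQ=Q$. With $e_1,\dots,e_n$ the standard basis, define
$$F(z)=\min_{z'\in B}\big(g(z')+|P(z'-z)|\big),\qquad u=8A^{-1}\Big(F\big(c+\tfrac18Ae_i\big)-F(c)\Big)_{i=1}^n.$$
Let $v$ be the point of $\rho B$ nearest to $Qu$. The next state is
$$\bar x^+=x+Hv,\qquad \bar y^+=y,\qquad m^+=\gamma^{-2}\min\{G(\bar x^+,z):z\in B,\ |z-y|\le\gamma\}.\tag{5}$$
It is certified by definition. A superscript $+$ always refers to the next stage.

### 5.3 Termination and Sensitivity

Either a landing is exact, or the next body loses a constant fraction of the volume.

**Lemma 2.** If $m^+>0$, then $\operatorname{vol}D^+\le0.9\operatorname{vol}D$.

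We measure a perturbation $(\delta\bar x,\delta\bar y,\delta m)$ of a state by
$$\Delta=|\delta\bar x|+m|\delta\bar y|+3|\delta m|.$$

**Lemma 3.** Fix $\psi$ and any state with $m>0$. Perturb the state by $\Delta$, and replace $\psi$ by a continuous convex function at uniform distance $\eta$. As $\Delta+\eta\to0$, the next state is perturbed by
$$\Delta^+\le(1+1/J)^2(\Delta+\eta/r)+o(\Delta+\eta).$$

The landing step can amplify a perturbation by the large factor $\Lambda$. However, it sees a perturbation of $x$ only as a linear function on a sublevel set of $g$. The smoothing step shrinks that visible part by the factor $r$, which we choose after $\Lambda$. This is why the factor per stage is close to one.

Lemmas 2 and 3 give Theorem 2. They also let us evaluate the rule with the usual winner determination oracle, which finds an optimal allocation and its value for truncated bids $\max\{b_i(\cdot)-\pi_i,0\}$.

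**Theorem 5.** Suppose that the bids lie in $[0,1]$ and all inputs are rational. Given $\eta\in(0,1)$, a randomized algorithm finds the outcome of the stable rule to within $\eta$, with probability at least $2/3$. Its running time and number of oracle calls are polynomial in $n$, $1/\varepsilon$, $1/\eta$ and the bit length of the numbers.

## 6 Conclusion

The BLO and MRC rules can magnify a change in a losing bid exponentially. Exact bidder-optimality does not force this, and neither does max-min fairness or the $1/|W|$ share. One deterministic rule has all three properties and polynomial sensitivity.

The exponent in our bound is large, and we do not propose the rule for use in its present form. Finding the best exponent, and a simple rule that attains it, remains open.

## Appendix

### A Lower Bounds

**Proof of Theorem 1.** We use Example 1. Every bid other than the unit bids is smaller than the size of its bundle. Hence the unique optimal allocation gives each winner her own item.

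We first verify (1). The bounds $\pi_i\le1$ follow by removing winner $i$. The bound for $T$ follows by accepting the corresponding losing bid and leaving all other items in place. Conversely, assume (1) and price item $i$ at $1-\pi_i\ge0$. Every bid minus its bidder's utility is then at most the price of its bundle. Summing over any allocation gives $w(C)-\pi(C)\le w(N)-\pi(N)$, which is the core condition.

The incidence matrix of $\mathcal T$ is square and block triangular. Its diagonal blocks are ones and the matrix of the four triples of $\{t_1,\dots,t_4\}$, so it is nonsingular. Every winner belongs to exactly three sets of $\mathcal T$.

Choose $x^0\in(0,1)^W$. Put $\kappa_T=x^0(T)$, and then add $\delta$ to $\kappa_{\{p_1\}}$. Let $x^\delta$ solve the equations $x(T)=\kappa_T$. For $j\ge2$,
$$x^\delta_{p_j}-x^0_{p_j}=x^\delta_{q_j}-x^0_{q_j}=-(-2)^{j-2}\delta.\tag{6}$$
Each coordinate $t_i$ moves by at most $\frac43\,2^{k-2}\delta$.

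*Part 1.* Let $x^0_{p_j}=x^0_{q_j}$ increase strictly with $j$, and let the coordinates $t_i$ be larger still. For small $\delta$, each $p_j$ or $q_j$ lies in a tight set whose other members are strictly poorer under $x^\delta$.

We show by induction on the value $\lambda$ that BLO agrees with $x^\delta$ on these bidders. Suppose that it agrees on all bidders whose value is below $\lambda$. Leximin optimality gives every other winner at least $\lambda$. The tight set of a bidder $p_j$ or $q_j$ with value $\lambda$ gives her at most $\lambda$. This completes the induction, and (6) proves the claim.

*Part 2.* Take $x^0=\frac12\mathbf 1$, and compare $\delta=0$ with $\delta=2^{-k-1}$. In both cases $x^\delta$ is in the core. Since $3\pi(N)=\sum_{T\in\mathcal T}\pi(T)$, it is the MRC outcome.

The slacks of the selected outcome in the constraints of $\mathcal T$ therefore sum to at most $3\varepsilon_k(2k+4)=2^{-k}/8$. By the recursion behind (6), a unit of slack changes coordinate $p_k$ by at most $2^{k-2}$. So the rule is within $1/32$ of $x^\delta$ in this coordinate. The two values of $x^\delta_{p_k}$ differ by $1/8$, so the two selected utilities differ by at least $1/16=2^{k-3}\cdot2^{-k-1}$.

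*Part 3.* Take $x^0=\frac12\mathbf 1$. The gradient of the objective at $x^0$ is a strictly positive combination of the incidence vectors of $\mathcal T$. The derivative of a differentiable concave function is continuous, so the same holds at $x^\delta$ for small $\delta$. Thus $x^\delta$ uniquely maximizes the linearized objective. By concavity it uniquely maximizes the objective itself, and (6) applies. ∎

**Proof of Theorem 4.** Let $k=n-2$. Each of $k+1$ winners bids 1 on her own item. A loser bids $1-\lambda$ on each of the first $k$ items, and $k$ on the bundle of all items, where $0<\lambda<1/(k+1)$.

As above, the core is given by $\pi\ge0$, by $\pi_i\le\lambda$ for $i\le k$, and by $\pi(W)\le1$. Max-min fairness forces $\pi_i=\lambda$ for $i\le k$. Bidder-optimality then forces $\pi_{k+1}=1-k\lambda$. Changing $\lambda$ by $\delta$ changes the bid profile by $\delta$ and this utility by $k\delta$. ∎

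### B Facts from Convex Geometry

The definition of the gap gives
$$|G(x,z)-G(x',z)|\le2|x-x'|,\qquad (x'-x)\cdot(z-z')\le G(x,z)+G(x',z').\tag{7}$$
In the second inequality, the right side exceeds the left by $G(x,z')+G(x',z)$.

**Lemma 4.** Let $V$ be continuous and convex on $B$, with minimum zero. Let $Z$ have law $\nu$ with density proportional to $e^{-V}$, mean $y$ and covariance $\Sigma$. Then:

1. $V(y)\le2n$ and $(\mathbb E\,V(Z)^2)^{1/2}\le5n$;
2. $|a\cdot(z-y)|\le8(n+V(z))\,|\Sigma^{1/2}a|$ for all $z\in B$ and $a\in\mathbb R^n$.

*Proof.* Let $V(z_0)=0$. Since $V((z+z_0)/2)\le V(z)/2$, we have $\int e^{-V}\ge2^{-n}\int e^{-V/2}$. That is, $\mathbb E\,e^{V/2}\le2^n$. Jensen's inequality gives $V(y)\le\mathbb EV\le2n\ln2$. Markov's inequality gives $\Pr[V>2n\ln2+t]\le e^{-t/2}$, so $(\mathbb EV^2)^{1/2}\le2n\ln2+\sqrt8\le5n$.

For part 2, put $\sigma=|\Sigma^{1/2}a|$ and $S=\{z'\in B:|a\cdot(z'-y)|\le2\sigma\}$. Chebyshev's inequality gives $\nu(S)\ge3/4$. Put $t=1/(2(n+V(z)))$ and $S'=(1-t)S+tz$. Convexity and $V\ge0$ give
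$$\nu(S')\ge(1-t)^ne^{-tV(z)}\nu(S)\ge3/8.$$
Hence $S$ and $S'$ meet, which implies $t\,|a\cdot(z-y)|\le4\sigma$. ∎

We use two published facts about a convex body $D$ with centroid $c$ and covariance $A^2$. The first is the inclusion of Kannan et al. [1995]:
$$D\subseteq c+(n+1)AB.\tag{8}$$
Our body $D$ contains a ball of radius $\mu$ and lies in $2B$. So the eigenvalues of $A$ lie in $[\mu/(n+1),2]$.

The second fact concerns the halfspace $\{z:a\cdot(z-c)\ge t\}$, where $|Aa|=1$ and $t\ge0$. It contains at least a $1/e-t$ fraction of the volume of $D$. The case $t=0$ is due to Grünbaum [1960]. The general case follows because a one-dimensional log-concave density of variance one is at most one [Lovász and Vempala, 2007].

Put $\mathcal E=c+\frac18AB$.

**Lemma 5.** Let $K'\subseteq K$ be compact and convex, with $\operatorname{vol}(K'+\mu B)>0.9\operatorname{vol}D$. Then for every $z\in\mathcal E$ there is $z'\in K'$ with $P(z'-z)=0$.

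*Proof.* We have $c+\frac14AB\subseteq K'+\mu B$. Otherwise a separating halfspace would remove at least a $1/e-1/4>0.1$ fraction of $D$.

Let $Y$ be the span of the eigenvectors of $A$ with eigenvalue at least $8\mu$. For $a\in Y$,
$$\max_{z'\in K'}a\cdot z'\ \ge\ a\cdot c+\tfrac14|Aa|-\mu|a|\ \ge\ a\cdot c+\tfrac18|Aa|\ \ge\ a\cdot z.$$
So the projection of $z$ onto $Y$ lies in the projection of $K'$. Finally, $P$ vanishes on $Y^\perp$. ∎

Taking $K'=K$ shows that $\mathcal E\subseteq D$ and $0\le F\le1$ on $\mathcal E$. In particular, for $z\in\mathcal E$ the minimum that defines $F(z)$ is attained in $K$.

### C Termination

**Basic estimates.** Consider any stage. Lemma 4 gives $G(x,y)\le2n\tau=\mu\rho H$. Our parameters satisfy $\Gamma r^2\le\mu^2$. Taking $z=y$ in (5) and using (7), we obtain
$$G(x,y)\le\mu\rho H,\qquad H\le\mu^2m,\qquad \gamma^2m^+\le3\rho H.\tag{9}$$
In particular, $y\in K$ and $m^+\le m/4$. Also $|\bar x^+-\bar x|\le2m+\rho H\le9m/4$. Summing a geometric series shows that
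$$\text{from a state }(\bar x,\bar y,m),\text{ all further stages move }\bar x\text{ by at most }3m\text{ in total.}\tag{10}$$

Now let the state be certified by a point $z$, and put $d=\bar y-y$. By (3), $x-\bar x=md$. By (7) and (9),
$$m\big(|d|^2-\gamma|d|\big)\le(x-\bar x)\cdot(z-y)\le G(\bar x,z)+G(x,y)\le2\gamma^2m.$$
Therefore every certified state satisfies
$$|y-\bar y|\le2\gamma.\tag{11}$$

**Proof of Lemma 2.** Scaling $\psi$, $\bar x$ and $m$ by a common factor scales $x$, $\tau$ and $H$ by that factor. We may therefore assume that $H=1$. Put
$$d=y-y^+,\qquad h=x^+-\bar x^+=m^+d,\qquad\text{so that}\quad x^+-x=v+h.$$
By (9) and (11), $|h|\le2\gamma m^+\le6\rho/\gamma=0.3$. Hence $|v+h|\le1/3$. Also $H^+\le\mu^2m^+\le1/3$. Inequality (7) now gives $K^+\subseteq K$, and so $y$ and $y^+$ both lie in $K$.

Suppose that $\operatorname{vol}D^+>0.9\operatorname{vol}D$. We derive a contradiction in three steps. Constants in $O(\cdot)$ are absolute.

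*Step 1: the slope estimate is accurate.* There is a constant $\kappa$ such that
$$g(z')=G(x^+,z')+(v+h)\cdot z'+\kappa\qquad(z'\in B).$$
Since $PQ=Q$, we have $Pv=v$. Hence, for $z\in\mathcal E$ and $z'\in K$,
$$(v+h)\cdot(z'-z)=(v+h)\cdot P(z'-z)+h\cdot(I-P)(z'-z).$$
The operator norm of $(I-P)A$ is at most $9\mu$. By (8), the last term is therefore at most $9(n+2)\mu|h|$ in absolute value.

To bound $F(z)$ from below, take $z'$ to be its minimizer, and use $G\ge0$ and $|v+h|\le1$. To bound it from above, take $z'\in K^+$ with $P(z'-z)=0$, which exists by Lemma 5. Together these give
$$|F(z)-(v+h)\cdot z-\kappa|\le\xi:=H^++9(n+2)\mu|h|\qquad(z\in\mathcal E).$$
The error $u_0=u-v-h$ thus satisfies
$$|Au_0|\le16\sqrt n\,\xi,\qquad |u_0|=O(n^{3/2}\xi/\mu).$$

*Step 2: the mean hardly moves.* Write $v=\theta Qu$ with $0<\theta\le1$. Then
$$h+u_0=u-v=u_1+u_2,\qquad\text{where } u_1=(I-Q)u,\quad u_2=(1-\theta)Qu.$$
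We have $u_1\cdot u_2\ge0$ and $|h|\le\xi/\mu$. So $|u_1|$ and $|u_2|$ are both at most $|h+u_0|=O(n^{3/2}\xi/\mu)$. By (8), $|A^{-1}d|\le2(n+1)$. We bound three inner products.

- First, $|u_0\cdot d|\le|Au_0|\,|A^{-1}d|=O(n^{3/2}\xi)$.
- Second, $u_1$ lies in eigenspaces of $A$ with eigenvalues at most $10\mu$. Hence $|u_1\cdot d|\le10\mu|u_1|\cdot2(n+1)=O(n^{5/2}\xi)$.
- Third, either $u_2=0$, or $|v|=\rho$ and $u_2=|u_2|\,v/\rho$. Since $h\cdot d\ge0$, inequalities (7) and (9) give
$$v\cdot d\le(x^+-x)\cdot(y-y^+)\le G(x,y)+G(x^+,y^+)\le2\mu\rho.$$
In both cases $u_2\cdot d\le2\mu|u_2|=O(n^{3/2}\xi)$.

Since $h=u_1+u_2-u_0$ and $H^+\le\mu^2m^+$, it follows that
$$m^+|d|^2=h\cdot d\le O(n^{5/2})\,\xi\le O(n^{7/2})\,m^+\big(\mu^2+\mu|d|\big).$$
Hence $|d|=O(n^{7/2}\mu)$. We fix $c_0$ so small that this bound implies $\mu^2+2|d|<\gamma^2$.

*Step 3: contradiction.* Since $|d|\le\gamma$, the point $y^+$ is feasible in (5). Therefore
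$$\gamma^2m^+\le G(\bar x^+,y^+)\le H^++2|h|\le m^+\big(\mu^2+2|d|\big)<\gamma^2m^+,$$
which is impossible. ∎

### D Sensitivity

**Proof of Lemma 3.** Primes denote perturbed quantities, and $\delta$ denotes their change. We omit terms of order $o(\Delta+\eta)$.

*The smoothing step.* Let $Z$ have the density in (3), and let $\Sigma$ be its covariance. The mean of this density is a smooth function of $x$, of $\tau>0$, and of $\psi$ in the uniform norm. The Hessian of (4) is $I+\Sigma/r^2$, so the implicit function theorem applies. Differentiating (3) gives
$$\delta x+m\,\delta y=\zeta:=\delta\bar x+m\,\delta\bar y+(\bar y-y)\,\delta m,$$
$$\tau\,\delta y=\Sigma\,\delta x-\operatorname{Cov}\big(Z,\ \delta\psi(Z)-\delta\tau\,G(x,Z)/\tau\big).$$
Here $|\zeta|\le\Delta$ and $|\delta\tau|\le r^2\Delta$. By the Cauchy–Schwarz inequality and Lemma 4, the covariance term equals $\Sigma^{1/2}\omega$ with $|\omega|\le\eta+5nr^2\Delta$. Eliminating $\delta y$ gives
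$$(r^2I+\Sigma)\,\delta x=r^2\zeta+\Sigma^{1/2}\omega.$$
Working in an eigenbasis of $\Sigma$, we find
$$|\delta x|\le|\zeta|+|\omega|/r,\qquad |\Sigma^{1/2}\delta x|\le r|\zeta|+|\omega|.$$
Also $\tau\,\delta y=r^2(\zeta-\delta x)$. With $L=(1+5nr)\Delta+\eta/r$, we conclude that
$$|\delta x|\le L,\qquad \max\big\{|\Sigma^{1/2}\delta x|,\ \tau|\delta y|,\ |\delta\tau|,\ \eta\big\}\le rL.\tag{12}$$

Below, "poly" denotes a polynomial in $n,1/\gamma,1/\mu,\Gamma$ with absolute coefficients. It never depends on $r$.

*The truncated gap.* Put $\hat g=\min\{g,2\}$ and $S=\{z\in B:G(x,z)\le4H\}$. For some constant $\kappa$,
$$G'(x',z)-G(x,z)=\delta\psi(z)-\delta x\cdot(z-y)+\kappa.$$
By Lemma 4 and (12), the first two terms have total absolute value at most $(1+8(n+4\Gamma))\,rL$ on $S$.

The perturbed gap converges uniformly to the original one. So for small perturbations, $S$ contains every point at which $g$ or $g'$ is at most 2. In particular, it contains the minimizers of both gaps. Both minima are zero, so $|\kappa|$ obeys the same bound. Since $|\delta H|\le\Gamma rL$, we get
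$$H\max_B|\delta\hat g|\le\text{poly}\cdot rL.\tag{13}$$

*The landing move.* Put $t=\max_B|\delta\hat g|$. A point of $K'$ has $g\le1+t$. Moving it a fraction $t$ of the way to a zero of $g$ puts it in $K$. The same holds with the roles exchanged, so $K$ and $K'$ are at Hausdorff distance at most $2t$.

It follows that $D'$ lies in the dilation of $D$ by the factor $1+2t/\mu$ about a point of $K$, and conversely. The uniform distributions on $D$ and $D'$ thus have total variation distance $O(nt/\mu)$. So $c$ and $A^2$ change by $\text{poly}\cdot t$.

The matrices $A$, $A^{-1}$, $P$ and $Q$ are functions of $A^2$. The corresponding scalar functions are poly-Lipschitz on $[\mu^2/(n+1)^2,4]$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases. So these four matrices change by $\text{poly}\cdot t$.

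Because $F\le1$ on $\mathcal E$, its values there are unchanged if $g$ is replaced by $\hat g$. The expression being minimized is Lipschitz in $\hat g$, $P$ and $z$ with absolute constants. Hence $u$ changes by $\text{poly}\cdot t$. So does $v$, because projection onto $\rho B$ is nonexpansive. By (13),
$$|\delta(Hv)|\le\text{poly}\cdot rL.\tag{14}$$

*The next scale.* Definition (5) can be written as
$$\frac{\gamma^2m^+}{H}=\min_{z\in B,\ |z-y|\le\gamma}\big(g(z)-v\cdot z\big)-\min_{z\in B}\big(g(z)-v\cdot z\big).$$
Comparison with $z=y$ shows that $g$ can be replaced by $\hat g$ in both minima. So the right side is 2-Lipschitz in $\hat g$ and in $v$.

It remains to treat the change of $y$. Take a minimizer for the center $y$ and move it a fraction $|\delta y|/\gamma$ of the way to $y'$. The new point is feasible for the center $y'$. By convexity and $g'(y')\le1$, this move raises the perturbed objective by $O(|\delta y|/\gamma)$. The reverse comparison is the same.

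Using (12), (13) and $\gamma^2m^+\le H$, we obtain
$$m^+|\delta y|+3|\delta m^+|\le\text{poly}\cdot rL.\tag{15}$$

Choose $\Lambda\ge\max\{5n,\Gamma/\mu^2\}$ to be at least the sum of the polynomials in (14) and (15). Then
$$\Delta^+\le|\delta x|+\Lambda rL\le(1+\Lambda r)L\le(1+1/J)^2(\Delta+\eta/r).\qquad∎$$

### E The Selection Theorem and the Payment Rule

**Proof of Theorem 2.** Every body $D$ has volume between $\mu^n\operatorname{vol}B$ and $2^n\operatorname{vol}B$. By Lemma 2, Algorithm 1 stops after at most $1+10n\ln(2/\mu)\le J$ stages.

The final state is certified and has $m=0$. So $G(X(\psi),z)=0$ for some $z$ within $\gamma$ of the final $\bar y$. By (11), $|z|\le2\gamma J+\gamma<1$. This proves part 1. Every step commutes with permutations of the coordinates, which proves part 3.

For part 2, fix $\psi$ and suppose that the algorithm stops on it after $j$ stages. Let $\psi'$ be at distance $\eta\to0$ from $\psi$. The initial states differ by $\Delta\le6\eta/\gamma^2$. By induction with Lemma 3, the run on $\psi'$ also executes the first $j$ stages. After them, the two states differ by
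$$\Delta\le e^2\big(6/\gamma^2+J/r\big)\eta+o(\eta).$$

The run on $\psi'$ may continue. By (10), it moves $\bar x$ by at most a further $3m'$, which equals $3|\delta m|$ because $m=0$. Hence $|X(\psi')-X(\psi)|\le\Delta$.

So the pointwise Lipschitz constant of $X$ is at most $e^2(6/\gamma^2+J/r)=n^{O(1)}$ at every $\psi$. The domain of $X$ is convex. Restricting $X$ to line segments turns this pointwise bound into a global one. ∎

**Proof of Lemma 1.** Taking $T=\{j\}$ in (2) gives $\beta_j\le\pi_j^*$. Given a nonempty $T$, let $i\in T$ have the largest floor. Then $\beta_j\le\min\{\pi_j^*,\beta_i\}$ for all $j\in T$, and (2) gives $\beta(T)\le f(T)$.

For a winner $i$, the left side of (2) is at most $\lambda|T\cap W|$. Thus $\lambda=\pi_i^*/|W|$ is feasible, because $f$ is monotone. The value $\lambda=\min_{j\in W}\pi_j^{BLO}$ is feasible because BLO lies in the core.

Finally, the left side of (2) has slope at least one in $\lambda$, and $\lambda=0$ is always feasible. A change of $\delta$ in $f$ changes the difference of the two sides by at most $n\delta$. So it changes $\beta_i$ by at most $n\delta$. ∎

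**Proof of Theorem 3.** The formula for $\psi$ defines a convex function on all of $\mathbb R^n$. Its subgradients at $z$ are the vectors $\frac\varepsilon2u$, where $u$ maximizes $(\mathbf 1+\frac\varepsilon2z)\cdot u$ over $R$. At interior points of $B$, restricting $\psi$ to $B$ does not change its subgradients.

By Theorem 2, we thus have $\pi=\alpha\beta+u$, where $u\in R$ exactly maximizes a linear function with weights in $[1-\varepsilon/2,1+\varepsilon/2]$. So $\pi$ is in the core. It is bidder-optimal because the weights are positive.

Since $\pi\ge\alpha\beta$, Lemma 1 gives both fairness bounds. The core is convex, so $(1-\alpha)\pi^{MRC}\in R$. Therefore
$$\pi(N)\ge u(N)\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,(1-\alpha)\,\pi^{MRC}(N)\ge(1-\alpha)(1-\varepsilon)\,\pi^{MRC}(N).$$
Anonymity follows from part 3 of Theorem 2.

For the sensitivity, note that $f$ changes by at most $2\|b-b'\|$. The set $R$ is defined by $u\ge0$ and $u(T)\le f(T)-\alpha\beta(T)$. By Lemma 1, these right sides are nonnegative and change by at most $\delta=2(1+n^2)\|b-b'\|$.

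If $u\in R$, then the positive part of $u-\delta\mathbf 1$ lies in $R'$. Indeed, its sum over any $T$ is either zero or at most $u(T)-\delta$. The same holds with $R$ and $R'$ exchanged, so $\max_B|\psi-\psi'|\le2n\delta$. Theorem 2 and Lemma 1 now bound the sensitivity by $n^{O(1)}/\varepsilon$. ∎

**Proof of Theorem 5.** We use two standard results.

- A separation oracle permits polynomial-time linear optimization over a rational polytope. A Lipschitz convex function on a well-bounded convex body can be minimized in polynomial time from evaluation and weak membership oracles [Grötschel et al., 1988].
- A log-concave density on such a body can be sampled to inverse-polynomial total variation error in polynomial time, provided that the radius ratio of the body and the Lipschitz constant of the log-density are polynomial [Lovász and Vempala, 2007].

One oracle call with truncations $\pi\ge0$ finds a set that maximizes $\pi(T)-f(T)$. Truncating all bids of bidder $i$ to zero restricts this maximum to $T\ni i$. We can therefore approximate $\beta$ from below by bisection, separate over $R$, and evaluate $\psi$. As in the proof of Theorem 3, an error in $\beta$ is amplified by at most $n^{O(1)}/\varepsilon$.

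For $j\le J$, let $X_j$ map a state to the value of $\bar x$ after $j$ further stages, or at termination if that comes first. The proof of Theorem 2, with $\psi$ held fixed, shows that $X_j$ is pointwise $e^2$-Lipschitz with respect to $\Delta$. The initial $m$ is at most $2n/\gamma^2$, and $m$ decreases. So $X_j$ is $n^{O(1)}$-Lipschitz in the Euclidean norm on the states that occur.

Replacing exact stages by approximate ones, one at a time, shows that inverse-polynomial accuracy per stage suffices. By (10), we may also stop once $m\le\varepsilon\eta/100$. Until then, $1/\tau$ and $1/H$ are polynomially bounded.

The function (4) has Hessian between $I$ and $(1+r^{-2})I$, and its gradient can be estimated by sampling. Gradient descent therefore finds $(x,y)$ to the required accuracy. The proof of Lemma 3 shows that the landing step amplifies errors in $(x,y)$ only polynomially.

The body $D$ lies between $y+\mu B$ and $2B$, and weak membership in it is a convex minimization. So $c$ and $A$ can be estimated by sampling. The values of $F$ and $m^+$ are convex minimizations. Polynomially many samples make all these estimates accurate together with probability at least $2/3$. ∎
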